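\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{identity}{Identity}

\def\vec#1{\mathbf{#1}}
\def\av#1{\left\langle #1\right\rangle}
\def\Tr{\operatorname{Tr}}
\def\Prob{\operatorname{Prob}}
\def\bH{\vec H}
\def\bA{\vec A}
\def\bB{\vec B}
\def\bE{\vec E}
\def\bX{\vec X}
\def\bY{\vec Y}
\def\bg{\vec g}
\def\bL{\boldsymbol\Lambda}
\def\bD{\boldsymbol\Delta}
\def\one{\vec 1}
\def\cC{\mathcal C}

\begin{document}

\title{On the Cumulants, Gaussianity and Outage Rates of Arbitrarily
Correlated Multiple-Path Rayleigh MIMO Channels at Bounded SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mutual information of a correlated multipath MIMO channel is usually
treated as a Gaussian variable, on the strength of large-array asymptotics.
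Here it is analyzed for every zero-mean, circularly symmetric Gaussian wideband
channel, with any covariance and any numbers of antennas, paths and
subcarriers. The constants depend on the channel only through an upper bound on
the average signal-to-noise ratio (SNR) in any transmit or receive direction.
Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of the joint
space-frequency covariance. We prove that the variance is comparable to
$\sum_j\lambda_j^2$, and that for each fixed $p\ge3$ the $p$-th cumulant is
$O(\sum_j\lambda_j^p)$. At bounded SNR the mutual information is asymptotically
Gaussian if and only if $D=\sum_j\lambda_j^2/\lambda_1^2$ tends to infinity.
The Gaussian law with the exact mean and variance has total variation error
$O(D^{-1/2})$, and it gives outage probabilities with vanishing relative error
up to $o(D^{1/6})$ standard deviations. Both exponents are optimal. Finally,
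whether or not the law is nearly Gaussian, the gap between the ergodic and the
outage mutual information is determined up to constant factors, for all outage
probabilities below a level that depends only on the SNR bound.
\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{ince} the gains of antenna arrays were identified in
\cite{FG,Tel}, much effort has gone into the statistics of the mutual
information of fading MIMO channels. When the channel stays fixed over a
codeword, the usable rate is a low quantile of this random variable, so the
shape of its distribution matters as well as its mean.

Moustakas and Simon \cite{MS} studied correlated multipath channels by the
replica method. For arrays of $n\gg1$ antennas they found a mean of order $n$,
a variance of order one, a third cumulant of order $1/n$ and smaller higher
cumulants. They concluded that the distribution becomes Gaussian, and proposed
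this description for the most general zero-mean Gaussian channel.

Rigorous central limit theorems have since been obtained for narrowband
channels with Kronecker correlation \cite{HKLNP,LLP} or with a variance profile
\cite{HLN,ZSL}. The replica formula for the mean was proved for a fixed number
of paths in \cite{DL}. Recently, \cite{ZTZXS} treated the mean for an
unstructured covariance with all eigenvalues of order $1/n$, and \cite{EL}
proved a mesoscopic central limit theorem for correlated random matrices.
Higher cumulants and far tails have been computed for i.i.d.\ narrowband
channels \cite{KMMC,LMC}. All of these asymptotic results require large arrays.

A second route to Gaussian behavior is a large number of paths. It was proposed
in \cite{BM} and analyzed for single antennas in \cite{CST}; see \cite{MSSC}
for exact variances in MIMO-OFDM. Conditions for normality in terms of the
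spectra of correlation matrices appear in \cite{LL} for particular models.

In this paper we treat both routes at once, at finite size and with no
structure imposed on the covariance. We assume zero-mean, circularly symmetric
Gaussian fading, and our constants depend on an upper bound $\gamma$ on the
average SNR in any direction. With $\lambda_1\ge\lambda_2\ge\dots$ the
eigenvalues of the space-frequency covariance and
$D=\sum_j\lambda_j^2/\lambda_1^2$, the results are as follows.
\begin{itemize}
\item Each cumulant of order $p\ge2$ is at most a constant, depending on $p$
and $\gamma$, times $\sum_j\lambda_j^p$. For the variance there is a matching
lower bound (Theorem~\ref{th:cum}). This proves the cumulant scaling predicted
in \cite{MS}, in the form $O(n^{2-p})$, for every covariance whose norm on each
subcarrier is $O(1/n)$.
\item The Gaussian law with the exact mean and variance has total variation
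error $O(D^{-1/2})$. At $x$ standard deviations it gives the logarithm of the
outage probability to within $O((1+x)^3D^{-1/2})$, for $1+x$ up to a small
multiple of $\sqrt D$ (Theorem~\ref{th:gauss}).
\item At outage probability $e^{-J}$, for every integer $J$ above a threshold
depending on $\gamma$, the outage rate lies below the ergodic rate by an amount
comparable to $\sum_{j\le J}\lambda_j+(J\sum_{j>J}\lambda_j^2)^{1/2}$
(Theorem~\ref{th:gap}).
\item For bounded $\gamma$, the condition $D\to\infty$ is necessary and
sufficient for a Gaussian limit (Theorem~\ref{th:iff}). A large number of
antennas is neither necessary nor sufficient.
\end{itemize}
We do not derive closed forms for the mean and variance. In this generality the
replica mean cannot replace the exact one (Section~\ref{sec:sharp}).

Several tools are borrowed. Expanding log-determinants over trees is the idea
of the loop vertex expansion \cite{BK,AR,Riv}. Bounding a sum indexed by a
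bridgeless graph as a product of operators follows \cite{MSp}, and the matrix
parameters we use are those of \cite{BBH}. Given our variance bound, the total
variation estimate is an instance of the second-order Poincar\'e inequality
\cite{Cha}. Deriving tail ratios from Stein identities is in the spirit of
\cite{CFS}, and the expression in the third item is familiar from Rademacher
sums \cite{Mon}. The main new steps are the removal of bridges by parity
followed by an interpolation between orderings of a diagram
(Appendix~\ref{app:cum}), and a curvature inequality that is uniform in an
added deterministic channel (Lemma~\ref{lem:curv}).

\subsection{Outline}
Sections~\ref{sec:model} and \ref{sec:mi} define the channel and its mutual
information. Section~\ref{sec:frame} contains the four theorems, and
Section~\ref{sec:ex} applies them to specific channels and discusses their
sharpness. Appendix~\ref{app:tools} lists the Gaussian tools.
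Appendices~\ref{app:cum}--\ref{app:gap} complete the proofs of
Theorems~\ref{th:cum}--\ref{th:gap}.

\subsection{Notation}
\subsubsection{Vectors/Matrices}
The identity matrix is $\one$. The operator, Frobenius and Euclidean norms are
$\|\cdot\|$, $\|\cdot\|_F$ and $|\cdot|$.
\subsubsection{Expectations}
Averages are written $\av{\cdot}$. The standard normal distribution function is
$\Phi$, and $d_{TV}$ is the largest difference between the probabilities that
two laws give to a set.
\subsubsection{Constants}
The letter $K$ denotes a positive constant that depends only on $\gamma$ and
may change from line to line. Logarithms are natural.

\section{Multipath MIMO Channel Model}\label{sec:model}

Consider $n_t$ transmit antennas, $n_r$ receive antennas and $L$ paths with
matrices $\vec G_l$ and integer delays $m_l$. On subcarrier $k=0,\dots,M-1$ the
channel is
\[
 \hat{\vec G}_k=\sum_{l=0}^{L-1}\vec G_l\,e^{2\pi i k m_l/M}.
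\]
It is known to the receiver. The noise is white with unit variance, and the
inputs are independent Gaussian vectors with given deterministic covariances
$\vec Q_k$. We put $\bH_k=\hat{\vec G}_k\vec Q_k^{1/2}$ and
$\bH=\operatorname{diag}(\bH_0,\dots,\bH_{M-1})$.

\subsection{Channel Statistics}
The following two assumptions are in force in all theorems.

\begin{assumption}\label{as:1}
The entries of $\bH$ form a zero-mean, circularly symmetric complex Gaussian
vector that is not identically zero.
\end{assumption}

\begin{assumption}\label{as:2}
For every $k$, $\|\langle\bH_k\bH_k^\dagger\rangle\|\le\gamma$ and
$\|\langle\bH_k^\dagger\bH_k\rangle\|\le\gamma$.
\end{assumption}

The paths may be correlated with each other, and none needs a Kronecker
covariance. Any single channel satisfies Assumption~\ref{as:2} for some
$\gamma$. We set
\[
 \kappa=\frac1{8(1+\gamma)^2}.
\]

Let $\lambda_1\ge\dots\ge\lambda_d>0$ be the nonzero eigenvalues of the
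covariance matrix of all entries of $\bH$, and let $\lambda_j=0$ for $j>d$.
Then
\begin{equation}\label{eq:KL}
 \bH=\sum_{j=1}^d z_j\sqrt{\lambda_j}\,\bE_j,\qquad
 \Tr(\bE_j^\dagger\bE_l)=\delta_{jl},
\end{equation}
with independent $z_j\sim\mathcal{CN}(0,1)$. For integers $J\ge1$ define
\begin{equation}\label{eq:par}
 s^2=\sum_j\lambda_j^2,\qquad D=\frac{s^2}{\lambda_1^2},\qquad
 s_J^2=\sum_{j>J}\lambda_j^2,\qquad
 \Psi_J=\sum_{j\le J}\lambda_j+\sqrt J\,s_J .
\end{equation}

\section{Wideband Mutual Information}\label{sec:mi}

The mutual information summed over the subcarriers is
\[
 I=I(\bH)=\log\det(\one+\bH\bH^\dagger)
  =\sum_k\log\det(\one+\bH_k\bH_k^\dagger).
\]

\subsection{Statistics of Mutual Information}
We write $\cC_p$ for the $p$-th cumulant of $I$, so that $\cC_1$ is the ergodic
mutual information and $\cC_2$ is the variance. The standardized variable is
$F=(I-\cC_1)/\sqrt{\cC_2}$. Since $I$ is a real-analytic function of a Gaussian
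vector with range $[0,\infty)$, its distribution function is continuous and
strictly increasing there. Hence
\[
 \Prob(I<I_{out})=P_{out}
\]
defines the outage mutual information $I_{out}$ for each $0<P_{out}<1$.

\section{Mathematical Framework}\label{sec:frame}

The analysis rests on two bounds for second derivatives of $I$. The upper bound
holds pointwise, and the lower bound holds on average.

\subsection{Curvature of the Mutual Information}
Write $z_j=(g_{2j-1}+ig_{2j})/\sqrt2$, where $\bg$ is a standard real Gaussian
vector, and define Hermitian matrices $\bA_a$ by
\[
 \bX=\begin{pmatrix}0&\bH\\ \bH^\dagger&0\end{pmatrix}
    =\sum_{a=1}^{2d}g_a\bA_a .
\]
Let $\bL$ be diagonal with entries $\Lambda_{2j-1}=\Lambda_{2j}=\lambda_j$. By
(\ref{eq:KL}) and Assumption~\ref{as:2},
\begin{equation}\label{eq:A}
 \Tr(\bA_a\bA_b)=\Lambda_a\delta_{ab},\qquad
 \Big\|\sum_a\bA_a^2\Big\|\le\gamma .
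\end{equation}
The nonzero eigenvalues of $\bX$ are the nonzero singular values of $\bH$,
taken with both signs. Therefore $I=f(\bg):=\Tr\log(\one+i\bX)$, and $f$ is
real and even. With $\bY=(\one+i\bX)^{-1}$, which satisfies $\|\bY\|\le1$,
\begin{equation}\label{eq:der}
 \partial_af=i\Tr(\bY\bA_a),\qquad \partial_a\bY=-i\bY\bA_a\bY .
\end{equation}
Thus $\partial_a\partial_bf=\Tr(\bY\bA_a\bY\bA_b)$, and (\ref{eq:A}) with the
Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:hess}
 \nabla^2f=\bL^{1/2}\bB(\bg)\bL^{1/2},\qquad\|\bB(\bg)\|\le1 .
\end{equation}
By H\"older's inequality for Schatten norms, the block with rows in $S$ and
columns in $S'$ obeys
\begin{equation}\label{eq:block}
 \|(\nabla^2f)_{SS'}\|_F^2\le
 \min\big\{\|\bL_S\|_F\|\bL_{S'}\|_F,\ \|\bL_{S'}\|\Tr\bL_S\big\},
\end{equation}
where $\bL_S$ is the restriction of $\bL$ to $S$. In particular
$\|\nabla^2f\|\le\lambda_1$ and $\|\nabla^2f\|_F^2\le2s^2$.

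For $\theta\in[0,1]^d$, let $\bH(\theta)$ be (\ref{eq:KL}) with $\lambda_j$
replaced by $\theta_j\lambda_j$. It still satisfies Assumption~\ref{as:2}.

\begin{lemma}\label{lem:curv}
For every $\theta$ and every deterministic matrix $\bD$,
\begin{gather}
 \kappa\lambda_j\le\frac{\partial}{\partial\theta_j}\av{I(\bH(\theta))}
 \le\lambda_j,\label{eq:slope}\\
 \av{I(\bD+\bH(\theta))}\ge\av{I(\bH(\theta))}+\kappa I(\bD).\label{eq:los}
\end{gather}
\end{lemma}

\begin{IEEEproof}
Write $\bH$ for $\bH(\theta)$. On matrices with the Frobenius inner product
$(\cdot,\cdot)$, consider the positive operator
$\mathcal M_{\bH}\bB=(\one+\bH\bH^\dagger)\bB(\one+\bH^\dagger\bH)$. Direct
differentiation in a complex variable $\zeta$ gives
\begin{equation}\label{eq:levi}
 \partial_\zeta\partial_{\bar\zeta}I(\bH+\zeta\bE)\big|_{\zeta=0}
 =(\bE,\mathcal M_{\bH}^{-1}\bE)\le\|\bE\|_F^2 .
\end{equation}
We have $(\bD+\bH)(\bD+\bH)^\dagger\le2\bD\bD^\dagger+2\bH\bH^\dagger$, and
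likewise for the product in the other order. Hence
\[
 \av{(\bB,\mathcal M_{\bD+\bH}\bB)}
 \le4(1+2\gamma)(\bB,\mathcal M_{\bD}\bB)
   +4\av{\|\bH^\dagger\bB\bH^\dagger\|_F^2}.
\]
Write $\bH=\sum_jz_j\vec C_j$. By Wick's formula and Cauchy--Schwarz, the last
average is at most
$2\sum_{j,l}\|\vec C_j^\dagger\bB\vec C_l^\dagger\|_F^2\le2\gamma^2\|\bB\|_F^2$.
So $\av{\mathcal M_{\bD+\bH}}\le\kappa^{-1}\mathcal M_{\bD}$. Inversion is
operator convex and order reversing, whence
\begin{equation}\label{eq:inv}
 \av{\mathcal M_{\bD+\bH}^{-1}}\ge\kappa\,\mathcal M_{\bD}^{-1}.
\end{equation}

By the heat equation, the derivative in (\ref{eq:slope}) equals
$\lambda_j\av{(\bE_j,\mathcal M_{\bH}^{-1}\bE_j)}$. Now (\ref{eq:levi}), and
(\ref{eq:inv}) with $\bD=0$, give (\ref{eq:slope}). Next let
$u(\zeta)=\av{I(\zeta\bD+\bH)}-\kappa I(\zeta\bD)$. It is subharmonic by
(\ref{eq:levi}) and (\ref{eq:inv}), and it depends only on $|\zeta|$ by
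circular symmetry. Thus $u(1)\ge u(0)$, which is (\ref{eq:los}).
\end{IEEEproof}

\subsection{Variance and Higher Order Cumulants}
The total channel gain $\|\bH\|_F^2=\sum_j\lambda_j|z_j|^2$ has cumulants
$(p-1)!\sum_j\lambda_j^p$. They control those of $I$, order by order.

\begin{theorem}\label{th:cum}
The variance satisfies $\kappa^2s^2\le\cC_2\le s^2$. For every $p\ge3$ there is
a constant $c_p$, depending only on $p$, such that
\begin{equation}\label{eq:cum}
 |\cC_p|\le c_p(1+\gamma)^{p-2}\sum_j\lambda_j^p .
\end{equation}
\end{theorem}

\begin{IEEEproof}
Since $f$ is even, its Hermite expansion has no terms of degree one. By
(\ref{eq:herm}) in Appendix~\ref{app:tools},
$\cC_2\le\frac12\av{\|\nabla^2f\|_F^2}\le s^2$. Differentiating the Gaussian
density in (\ref{eq:slope}) at $\theta=(1,\dots,1)$ gives
\begin{equation}\label{eq:cov}
 \av{I\,(|z_j|^2-1)}\ge\kappa\lambda_j .
\end{equation}
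The variables $|z_j|^2-1$ are centered and orthonormal, so Bessel's inequality
yields $\cC_2\ge\kappa^2s^2$. The bound (\ref{eq:cum}) is proved in
Appendix~\ref{app:cum}.
\end{IEEEproof}

For fixed $p\ge3$ and $\gamma$, the $p$-th cumulant of $F$ is therefore
$O(D^{1-p/2})$.

\subsection{Gaussian Approximation}
Outage probabilities of interest are small, so we estimate the relative error
as well as the absolute one. The proof is in Appendix~\ref{app:gauss}.

\begin{theorem}\label{th:gauss}
We have
\begin{equation}\label{eq:tv}
 d_{TV}\big(F,\mathcal N(0,1)\big)\le\frac{6}{\kappa^2\sqrt D}.
\end{equation}
There is $K=K(\gamma)$ such that, whenever $x\ge0$ and $1+x\le\sqrt D/K$,
\begin{equation}\label{eq:cramer}
 \left|\log\frac{\Prob(\pm F>x)}{\Phi(-x)}\right|\le\frac{K(1+x)^3}{\sqrt D}
\end{equation}
for either sign. For such $x$ and $P_{out}=\Phi(-x)$,
\begin{equation}\label{eq:quant}
 \left|I_{out}-\cC_1+x\sqrt{\cC_2}\right|\le K(1+x)^2\lambda_1 .
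\end{equation}
\end{theorem}

\subsection{Outage Mutual Information Beyond the Gaussian Range}
The next result places no condition on $D$ and allows arbitrarily small
$P_{out}$.

\begin{theorem}\label{th:gap}
Let $0<P_{out}<1$ and $J=\lceil\log(1/P_{out})\rceil$. Then
\[
 \cC_1-I_{out}\le\frac{211}{\kappa}\Psi_J .
\]
If $P_{out}\le(\kappa/11)^6$, then also
\[
 \cC_1-I_{out}\ge\frac{\kappa}{32}\Psi_J .
\]
\end{theorem}

The two terms of $\Psi_J$ have a simple meaning. With probability exponentially
small in $J$, the $J$ strongest modes can lose a fixed fraction of their power,
and the remaining ones can fall by $\sqrt J$ standard deviations.

The proof, in Appendix~\ref{app:gap}, gives slightly more. For $d'\ge J$, let
$I'$ be the conditional expectation of $I$ given the $z_j$ with $j\le d'$. Let
$\Psi'_J$ be defined as in (\ref{eq:par}) from $\lambda_1,\dots,\lambda_{d'}$
alone. Then
\begin{equation}\label{eq:cond}
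 \Prob\big(I'\le\cC_1-211\Psi_J'/\kappa\big)\le e^{-J}.
\end{equation}

\subsection{Criterion for a Gaussian Limit}

\begin{theorem}\label{th:iff}
Consider any sequence of channels satisfying Assumptions~\ref{as:1} and
\ref{as:2} with the same $\gamma$. Then $F$ converges in distribution to
$\mathcal N(0,1)$ if and only if $D\to\infty$.
\end{theorem}

\begin{IEEEproof}
Sufficiency follows from (\ref{eq:tv}). Suppose that $F$ converges to
$\mathcal N(0,1)$ while $D$ stays bounded along a subsequence. Passing to a
further subsequence, we may assume that $\cC_2/s^2$ converges and that
$\lambda_j/s\to\alpha_j$ for every $j$. Here $\alpha_1>0$ and
$\sum_j\alpha_j^2\le1$. Let $d'\to\infty$ so slowly that
$\sum_{j\le d'}(\lambda_j/s-\alpha_j)^2\to0$.

Put $W=(I-\cC_1)/s$. Let $W'$ and $W''$ be its conditional expectations given
the $z_j$ with $j\le d'$ and with $j>d'$, respectively. They are independent.
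By (\ref{eq:herm}), $\av{(W-W'-W'')^2}$ is at most the mean squared Frobenius
norm of the mixed block of $\nabla^2f/s$. Fix $J$, and apply the second bound
in (\ref{eq:block}) to the first $2J$ rows and the first bound to the others:
\[
 \av{(W-W'-W'')^2}\le\frac{2\lambda_{d'+1}}{s^2}\sum_{j\le J}\lambda_j
 +\frac2s\Big(\sum_{J<j\le d'}\lambda_j^2\Big)^{1/2}.
\]
The first term is at most $2\sqrt{J/d'}$, and the second tends to
$2(\sum_{j>J}\alpha_j^2)^{1/2}$. Since $J$ is arbitrary, the left side tends to
zero. So $W'+W''$ has a Gaussian limit.

Along a further subsequence, $W'$ and $W''$ converge in law. By Cram\'er's
theorem \cite[Sec.~XV.8]{Fel}, independent summands of a Gaussian variable are
Gaussian or constant. Lemma~\ref{lem:exp}(b) in Appendix~\ref{app:tools} gives
$W'$ uniform exponential moments, so its mean and variance converge. By
(\ref{eq:cov}) its variance is at least $(\kappa\lambda_1/s)^2$. The limit
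$W_\infty$ of $W'$ is therefore a centered Gaussian variable of positive
variance.

On the other hand, (\ref{eq:cond}) gives, for every $J$,
\[
 \Prob(W_\infty<-u_J)\le e^{-J},\qquad
 u_J=\frac{211}\kappa\Big[\sum_{j\le J}\alpha_j
      +\Big(J\sum_{j>J}\alpha_j^2\Big)^{1/2}\Big].
\]
Square summability implies $u_J=o(\sqrt J)$. For a centered Gaussian variable
of positive variance the probability is then $e^{-o(J)}$, a contradiction.
\end{IEEEproof}

\section{Analysis of Results}\label{sec:ex}

\subsection{Large Arrays with Arbitrary Bounded Correlations}
Let $n_t,n_r\le n$, and suppose that the covariance matrix of each $\bH_k$ has
norm at most $\rho/n$. Then Assumption~\ref{as:2} holds with $\gamma=\rho$.
Write the entries of $\bH_k$ as $\vec V_k\vec z$. The $\lambda_j$ are the
eigenvalues of $\sum_k\vec V_k^\dagger\vec V_k$, and each summand has rank at
most $n^2$ and norm at most $\rho/n$. The triangle inequality for Schatten
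norms and Theorem~\ref{th:cum} give
\[
 |\cC_p|/M^p\le c_p(1+\rho)^{p-2}\rho^p\,n^{2-p}\qquad(p\ge3).
\]
This establishes the scaling predicted in \cite{MS} for all such covariances,
uniformly in the numbers of paths and subcarriers.

\subsection{Resolvable Paths with Kronecker Correlations}
Take the model of \cite{MS}, namely
$\vec G_l=\sqrt{\rho_l/n_t}\,\vec R_l^{1/2}\vec Z_l\vec T_l^{1/2}$, where all
entries of the $\vec Z_l$ are independent $\mathcal{CN}(0,1)$. Let
$\vec Q_k=\vec Q$, let the delays be distinct modulo $M$, and put
$\tilde{\vec T}_l=\vec Q^{1/2}\vec T_l\vec Q^{1/2}$. By Parseval's identity,
the $\lambda_j$ are the eigenvalues of the matrices
$(M\rho_l/n_t)\vec R_l\otimes\tilde{\vec T}_l$. Hence
\[
 D=\frac{\sum_l\rho_l^2\,\Tr\vec R_l^2\,\Tr\tilde{\vec T}_l^2}
        {\max_l\rho_l^2\|\vec R_l\|^2\|\tilde{\vec T}_l\|^2}.
\]

For $n_t=n_r=n$, $\vec R_l=\vec T_l=\vec Q=\one$ and $\rho_l=\rho/L$, we can
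take $\gamma=\rho$, and $D=Ln^2$. The Gaussian error is $O(1/(n\sqrt L))$, so
either many antennas or many paths suffice. For $P_{out}\le(\kappa/11)^6$,
Theorem~\ref{th:gap} shows that $(\cC_1-I_{out})/M$ is comparable to
\[
 \rho\min\Big\{\sqrt{\log(1/P_{out})/L},\ n\Big\},
\]
with constants depending only on $\rho$.

\subsection{Example: Diffuse Scattering and One Fading Plane Wave}
Let $M=1$ and $\bH=\vec Z/\sqrt n+z\,\vec a\vec b^\dagger$. Here $z$ and the
entries of the $n\times n$ matrix $\vec Z$ are independent
$\mathcal{CN}(0,1)$, and $\vec a,\vec b$ are unit vectors. Then $\gamma=2$,
$\lambda_1=1+1/n$, and the other $n^2-1$ eigenvalues equal $1/n$. Thus
$D\to2$, and by Theorem~\ref{th:iff} the mutual information does not become
Gaussian as $n\to\infty$. The plane wave responsible for this carries only the
fraction $1/(n+1)$ of the power.

\subsection{Sharpness and the Role of the Assumptions}\label{sec:sharp}
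If $\bH$ is replaced by $\epsilon\bH$, then
$\cC_p/\epsilon^{2p}\to(p-1)!\sum_j\lambda_j^p$ as $\epsilon\to0$, by dominated
convergence. So for every covariance, (\ref{eq:cum}) is attained at low SNR up
to a factor depending only on $p$.

Next take $n=1$ and $L=M$ in the equal-power example. Then $I$ is a sum of
$D=M$ independent copies of $\log(1+\rho|z|^2)$, whose third cumulant is
nonzero for small $\rho$. By the Edgeworth and Cram\'er expansions
\cite[Ch.~XVI]{Fel}, the distance to the Gaussian law is at least of order
$D^{-1/2}$, and the logarithm in (\ref{eq:cramer}) has order $x^3/\sqrt D$ for
$1\ll x\ll\sqrt D$. The rate in (\ref{eq:tv}) and the range $o(D^{1/6})$ of
relative accuracy are therefore optimal.

The same channel shows why we center at the exact mean. At $\rho=1$ the mean per
subcarrier is about $0.596$, while the replica formula of \cite{MS} gives about
$0.580$. The discrepancy is of order $\sqrt M$ standard deviations.

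Finally, Theorem~\ref{th:iff} needs the common bound $\gamma$. Take $2m$ scalar
subcarriers with gains $mz_1,\dots,mz_m$ and $z_0,\dots,z_0$. Then $D\ge m$.
The first $m$ subcarriers contribute a variance $O(m)$, because
$\log(1+m^2|z|^2)$ is a $1$-Lipschitz function of $\log|z|^2$. Hence
$(I-\cC_1)/m$ converges to the centered version of $\log(1+|z_0|^2)$, which is
not Gaussian.

\section{Conclusion}

For zero-mean, circularly symmetric Gaussian fading at bounded SNR, the
spectrum of the space-frequency covariance controls the fluctuations of the
mutual information at every system size. It bounds all cumulants, decides
exactly when the distribution becomes Gaussian, and fixes the order of the
outage margin at all sufficiently small outage probabilities. The constants
have not been optimized, and they deteriorate as the SNR grows. A criterion
valid uniformly in the SNR would need more than the parameter $D$.

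\appendices

\section{Gaussian Identities and Inequalities}\label{app:tools}

Let $\bg$ be a standard real Gaussian vector. Let $h$ be smooth, with $h$ and
its derivatives of at most polynomial growth. If $h$ has coefficients
$h_\alpha$ in the orthonormal Hermite basis, and the coordinates are split into
two groups with $\alpha=(\alpha',\alpha'')$, then
\begin{equation}\label{eq:herm}
 \av{\|\nabla^2h\|_F^2}=\sum_\alpha|\alpha|(|\alpha|-1)h_\alpha^2,\qquad
 \av{\|\nabla'\nabla''h\|_F^2}=\sum_\alpha|\alpha'||\alpha''|h_\alpha^2 ,
\end{equation}
where $|\alpha|$ is the total degree. We also use the Poincar\'e and
Maurey--Pisier inequalities \cite{NP,Pis},
\begin{equation}\label{eq:MP}
 \operatorname{Var}h\le\av{|\nabla h|^2},\qquad
 \av{e^{h-\av h}}\le\av{e^{\pi^2|\nabla h|^2/8}},
\end{equation}
and the concentration bound $\av{e^{t(q-\av q)}}\le e^{a^2t^2/2}$ for
$a$-Lipschitz $q$. Stein's bound \cite[Ch.~3]{NP} states that, for integrable
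$W$,
\begin{equation}\label{eq:stein}
 d_{TV}\big(W,\mathcal N(0,1)\big)\le
 \sup\big\{|\av{W\varphi(W)-\varphi'(W)}|:\ \varphi\in C^1,\
 |\varphi|\le2,\ |\varphi'|\le2\big\}.
\end{equation}

The next lemma is a standard form of second-order concentration.

\begin{lemma}\label{lem:exp}
(a) If $q$ is $a$-Lipschitz, $\theta\ge0$ and $8a^2\theta\le1$, then
$\log\av{e^{\theta q^2}}\le\theta(2\av q^2+3a^2)$.

(b) If $\|\nabla^2h\|\le a$, $\|\nabla^2h\|_F\le b$ and $\pi a|t|\le1$, then
$\log\av{e^{t(h-\av h)}}\le7t^2(|\av{\nabla h}|^2+b^2)$.
\end{lemma}

\begin{IEEEproof}
Averaging the concentration bound over $t\sim\mathcal N(0,1/(2a^2))$ gives
$\av{e^{(q-\av q)^2/(4a^2)}}\le\sqrt2$. Part (a) follows from Jensen's
inequality and $q^2\le2\av q^2+2(q-\av q)^2$. For (b), the function
$q=|\nabla h|$ is Lipschitz with constant $\min(a,b)$, and
$\av{q^2}\le|\av{\nabla h}|^2+b^2$ by the Poincar\'e inequality. Apply
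(\ref{eq:MP}) and part (a) with $\theta=\pi^2t^2/8$.
\end{IEEEproof}

For a multigraph $\mathcal G$ on $\{1,\dots,p\}$ without loops, put
\[
 \mathcal A_{\mathcal G}=\prod_{\{i,j\}\in\mathcal G}(\nabla_i\cdot\nabla_j)\
 \prod_{i=1}^pf(\bg^i),
\]
where $\nabla_i$ acts on $\bg^i$. For a $p\times p$ correlation matrix $c$, let
$\av\cdot_c$ be the average over centered, jointly Gaussian vectors with
$\langle g^i_ag^j_b\rangle_c=c_{ij}\delta_{ab}$.

\begin{identity}[Tree formula \cite{BK,AR}]\label{id:tree}
For $p\ge2$, the $p$-th cumulant of $f(\bg)$ is
\[
 \cC_p=\sum_{T}\int_{[0,1]^{p-1}}\av{\mathcal A_T}_{c(T,w)}\,dw .
\]
The sum is over trees on $\{1,\dots,p\}$, with one variable $w_e$ for each
edge. For $i\ne j$, the entry $c_{ij}(T,w)$ is the smallest $w_e$ on the path
from $i$ to $j$. With unit diagonal, this matrix is positive semidefinite.
\end{identity}

\section{Higher Order Cumulants}\label{app:cum}

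We first reduce Identity~\ref{id:tree} to graphs without bridges, a bridge
being an edge whose deletion disconnects the graph. We then bound each such
graph pointwise.

Let $\mathcal G$ be connected, with a bridge separating the vertex sets $S$ and
$S^c$. For $0\le\theta\le1$, let $c^\theta$ be obtained from $c$ by multiplying
the entries between $S$ and $S^c$ by $\theta$. This is a correlation matrix,
since it is a convex combination of $c$ and its block-diagonal part.

We can write $\mathcal A_{\mathcal G}=\sum_au_av_a$, where $a$ is the index of
the bridge, $u_a$ depends on the vectors in $S$, and $v_a$ on the others. Each
term of $u_a$ is a derivative of odd total order of the even function
$\prod_{i\in S}f(\bg^i)$. So $u_a$ is odd and has mean zero. At $\theta=0$ it
is independent of $v_a$, and thus $\av{\mathcal A_{\mathcal G}}_{c^0}=0$.
Gaussian interpolation now gives
\[
 \av{\mathcal A_{\mathcal G}}_c=\sum_{i\in S,\,j\notin S}c_{ij}
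 \int_0^1\av{\mathcal A_{\mathcal G+\{i,j\}}}_{c^\theta}d\theta .
\]
Each graph on the right has fewer bridges than $\mathcal G$, and
$|c_{ij}|\le1$. Starting from a tree, the process ends after at most $p-1$
steps. Consequently $|\cC_p|$ is at most a constant depending on $p$ times
$\max_{\mathcal G}\sup|\mathcal A_{\mathcal G}|$. The maximum is over connected
multigraphs with no bridges or loops, and with $E$ edges, $p\le E\le2p-2$.

By (\ref{eq:der}), a derivative of $f$ of order $r$ is, up to a factor of
modulus one, a sum of $(r-1)!$ traces
$\Tr(\bY\bA_{a_1}\cdots\bY\bA_{a_r})$. Since $\Tr\bL^p=2\sum_j\lambda_j^p$, the
following lemma completes the proof of (\ref{eq:cum}).

\begin{lemma}
Let $\mathcal G$ be a connected multigraph with $p\ge2$ vertices, $E$ edges,
and no bridges or loops. Give each edge $e$ an index $a_e$. At each vertex $i$
fix an ordering $e_1,\dots,e_r$ of its edges and a matrix $\bY_i$ with
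$\|\bY_i\|\le1$, and put
$t_i=\Tr(\bY_i\bA_{a_{e_1}}\cdots\bY_i\bA_{a_{e_r}})$. Then
\[
 \Big|\sum_{(a_e)}\prod_{i=1}^pt_i\Big|\le\gamma^{E-p}\Tr\bL^p .
\]
\end{lemma}

\begin{IEEEproof}
\emph{Norms.} Call each of the $2E$ factors $\bY_i\bA_a$ a node. A node has one
edge index, shared with its partner at the other end of the edge. It also has
two matrix indices, shared with its cyclic neighbors in the trace. If the three
indices are divided into inputs and outputs, the node becomes a linear map. By
(\ref{eq:A}), the following bounds hold.
\begin{itemize}
\item[(i)] If one matrix index is an input and the other an output, the norm is
at most $\sqrt\gamma$. Indeed, $\sum_a|\bY_i\bA_a\xi|^2$ and
$\sum_a|\bA_a\bY_i^\dagger\xi|^2$ are both at most $\gamma|\xi|^2$.
\item[(ii)] If the edge index is alone on its side, and $\bA_a$ is replaced by
$\bA_a/\sqrt{\Lambda_a}$, the norm is at most one. Indeed, these normalized
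matrices are orthonormal.
\end{itemize}
Both bounds survive multiplication of the node by a phase depending on $a$.

\emph{Ordering.} Fix an edge $e$. It lies on a cycle. By the ear decomposition
of bridgeless graphs \cite[Sec.~4.2]{West}, $\mathcal G$ can be built from this
cycle by successively attaching paths. The ends of each path, which may
coincide, lie in the part already built, and its inner vertices are new.

A path passing through a vertex uses two of its nodes, an entry and an exit.
These divide the trace into two arcs. To \emph{list} the vertex, write down the
entry, the nodes of one arc, the nodes of the other arc, and the exit. Both
arcs are read from entry to exit.

Cut the initial cycle at $e$ and list its vertices in order. The list then
begins and ends with the two nodes of $e$. Each later path joins two distinct
nodes already in the list, neither of which is an entry or an exit. Traverse it
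from the earlier of these nodes, and list its inner vertices immediately after
that node.

In the final list there are $p$ entries and $p$ exits. An entry precedes both
its neighbors and, unless it is the first node, follows its partner. An exit
follows both its neighbors and, unless it is the last node, precedes its
partner. Each of the other $2E-2p$ nodes lies between its two neighbors. Let
$N_{ee'}\in\{0,1,2\}$ count the entries and exits on the edge $e'$, so that
$\sum_{e'}N_{ee'}=2p$.

\emph{A weighted bound.} For $\zeta\in\mathbb C^E$ and $x\in\mathbb R^E$ define
\[
 Z(\zeta)=\sum_{(a_{e'})}\prod_{e'}\Lambda_{a_{e'}}^{\zeta_{e'}}\prod_it_i,
 \qquad Z^*(x)=\sup_{y\in\mathbb R^E}|Z(x+iy)| .
\]
Consider the point $x^{(e)}$ with coordinates
$x^{(e)}_{e'}=p\,\delta_{ee'}-N_{ee'}/2$. At $\zeta=x^{(e)}+iy$ the weights
normalize every entry and exit as in (ii). What remains of them is a factor
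$\Lambda_{a_e}^p$ and phases.

Fix $a_e$. The first and last nodes are then matrices of Frobenius norm at most
one. Start from the first node and apply the following nodes in the listed
order. Each acts as a map from the indices it shares with earlier nodes to
those it shares with later ones, tensored with the identity on the other open
indices. Finish by contracting with the last node. Bound (ii) applies to
entries and exits, and bound (i) to the other $2E-2p$ nodes. Summing over $a_e$
gives
\begin{equation}\label{eq:endpoint}
 Z^*(x^{(e)})\le\gamma^{E-p}\Tr\bL^p .
\end{equation}

\emph{Interpolation.} The function $Z$ is entire, and it is bounded when the
real part of $\zeta$ is bounded. By the three-lines theorem, the set of $x$ at
which $Z^*(x)\le\gamma^{E-p}\Tr\bL^p$ is convex. The matrix $(N_{ee'}/2p)$ is
stochastic, so it has a stationary probability vector $(\pi_e)$. Stationarity
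says exactly that $\sum_e\pi_ex^{(e)}=0$. Hence (\ref{eq:endpoint}) implies the
same bound for $|Z(0)|$.
\end{IEEEproof}

\section{Derivation of (\ref{eq:tv})--(\ref{eq:quant})}\label{app:gauss}

Put $\delta=D^{-1/2}$, $a=\delta/\kappa$ and $b=\sqrt2/\kappa$. By
(\ref{eq:hess}), evenness and the variance bound,
\[
 \|\nabla^2F\|\le a,\qquad\|\nabla^2F\|_F\le b,\qquad\av{\nabla F}=0 .
\]
The argument below applies equally to $-F$. Define
\[
 \vec u(\bg)=\int_0^1\av{\nabla F\big(w\bg+\sqrt{1-w^2}\,\bg'\big)}_{\bg'}dw,
 \qquad\tau=\nabla F\cdot\vec u,
\]
where $\bg'$ is an independent copy of $\bg$. The Gaussian covariance identity
(the polarized case $p=2$ of Identity~\ref{id:tree}) gives
\begin{equation}\label{eq:kernel}
 \av{F\varphi(F)}=\av{\tau\varphi'(F)},\qquad\av\tau=1 .
\end{equation}
The field $\vec u$ has mean zero, and its Jacobian obeys the same bounds as
$\nabla^2F$. So $q=|\nabla F|+|\vec u|$ is $2a$-Lipschitz, $\av{q^2}\le4b^2$,
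and $|\nabla\tau|\le aq$. The Poincar\'e inequality gives
$\av{|\tau-1|}\le2ab$, and (\ref{eq:stein}) yields (\ref{eq:tv}).

\subsection{The Tilted Law}
Let $\psi(t)=\log\av{e^{tF}}$, and let $\av\cdot_t$ and $\Prob_t$ refer to the
law with density $e^{tF-\psi(t)}$. Throughout, $t\ge0$ and $(1+t)\delta$ is
below a small constant depending on $\gamma$. Lemma~\ref{lem:exp}(b) gives
$\psi(2t)\le Kt^2$, and $\psi(t)\ge0$ by Jensen's inequality. By (\ref{eq:MP})
and Lemma~\ref{lem:exp}(a),
\[
 \log\av{e^{\theta(\tau-1)}}\le25\,\theta^2a^2b^2
 \qquad\text{for }|\theta|\le1/(2\pi a^2).
\]
Take $\theta=(1+t)/\delta$. The Jensen and Cauchy--Schwarz inequalities give
\[
 \frac\theta2\av{|\tau-1|}_t
 \le\frac12\psi(2t)+\frac12\log\av{e^{\theta|\tau-1|}}\le K(1+t)^2,
\]
so that $\av{|\tau-1|}_t\le K(1+t)\delta$.

Put $W=F-t$, and apply (\ref{eq:kernel}) to the function $e^{tF}\varphi(F-t)$.
This is legitimate because $e^{tF}$ grows at most polynomially in $\bg$. We get
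\[
 \av{W\varphi(W)-\varphi'(W)}_t=\av{(\tau-1)(t\varphi(W)+\varphi'(W))}_t .
\]
If $|\varphi|,|\varphi'|\le1$, the modulus of the right side is at most
$\eta(t):=K_1(1+t)^2\delta$, for a fixed $K_1=K_1(\gamma)$. We use this three
times: with $\varphi=1$, with (\ref{eq:stein}), and with
$\varphi(w)=w/\sqrt{1+w^2}$, for which $|w|\le1+w\varphi(w)$. The first choice
gives $|\psi'(t)-t|\le\eta(t)$. Hence, under the tilted law,
\begin{equation}\label{eq:tilt}
 |\psi(t)-t^2/2|\le t\eta(t),\qquad
 d_{TV}\big(W,\mathcal N(0,1)\big)\le2\eta(t),\qquad
 \av{|W|}_t\le2+\eta(t).
\end{equation}

\subsection{The Tail Ratio}
With $t=x$,
\[
 \Prob(F>x)=e^{\psi(x)-x^2}\av{e^{-xW}1_{\{W>0\}}}_x .
\]
For a standard normal $W$ the last average equals $e^{x^2/2}\Phi(-x)$, which
lies between $1/(3+3x)$ and $1/(1+x)$. Therefore
\[
 \frac{\Prob(F>x)}{\Phi(-x)}=e^{\psi(x)-x^2/2}(1+\epsilon),\qquad
 |\epsilon|\le6(1+x)\eta(x).
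\]
This proves the upper estimate in (\ref{eq:cramer}). It also proves the lower
one if $(1+x)\eta(x)\le1/12$.

Otherwise put $r=64\,\eta(2x+1)=256\,\eta(x)$ and $t=x+r$. Then $r\ge1/(1+x)$,
and $r\le1+x$ if the constant in the theorem is large enough. In particular
$\eta(t)\le r/64$. Use the total variation bound in (\ref{eq:tilt}) when
$r\le8$, and Markov's inequality when $r>8$. In both cases
\[
 \Prob_t(|W|<r)\ge\frac{\min(1,r)}3\ge\frac1{3(1+x)} .
\]
It follows that
\[
 \Prob(F>x)\ge\frac{e^{\psi(t)-t(t+r)}}{3(1+x)}
 \ge\frac13\Phi(-x)\,e^{-K(1+x)^3\delta}.
\]
In the present case $(1+x)^3\delta>1/(12K_1)$, so the factor $1/3$ can be
absorbed into $K$. This proves (\ref{eq:cramer}).

For large $D$, (\ref{eq:tv}) extends (\ref{eq:cramer}) to $x\ge-1/2$. In this
range the derivative of $-\log\Phi(-x)$ is at least an absolute constant times
$1+x$. Let $h=K_2(1+x)^2\delta$, with $K_2=K_2(\gamma)$ large, and enlarge the
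constant in the theorem so that $h\le(1+x)/2$. Applying (\ref{eq:cramer}) at
$x\pm h$ gives
\[
 \Prob(F<-x-h)\le\Phi(-x)\le\Prob(F<-x+h).
\]
Since $\delta\sqrt{\cC_2}\le\lambda_1$, this is (\ref{eq:quant}).

\section{Bounds on the Outage Mutual Information}\label{app:gap}

\subsection{Upper Bound}
We prove (\ref{eq:cond}). Taking $d'\ge d$ then gives the upper bound in
Theorem~\ref{th:gap}, since $e^{-J}\le P_{out}$.

Split $\bg=(\vec y,\vec w)$, where $\vec y$ holds the coordinates of the modes
$j\le J$. Let $\bD$ be the corresponding part of $\bH$. By (\ref{eq:los}) and
(\ref{eq:slope}),
\begin{equation}\label{eq:condmean}
 \av{f(\vec y,\vec w)}_{\vec w}\ge
 \cC_1-\sum_{j\le J}\lambda_j+\kappa I(\bD).
\end{equation}

Next we bound $\vec m(\vec y)=\av{\nabla_{\vec w}f(\vec y,\vec w)}_{\vec w}$.
By evenness, $\vec m(0)=0$. Split $\bX(\vec y,0)$ spectrally into a part of
rank $r$, with eigenvalues of modulus greater than one, and a remainder
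$\bX_0$. Adding the first part changes a resolvent $\bY$ by a matrix of rank at
most $r$ and norm at most two. Adding the second changes it by at most
$\|\bX_0\|_F$ in Frobenius norm. If $\sigma_i$ are the singular values of
$\bD$, then
\[
 \|\bY(\vec y,\vec w)-\bY(0,\vec w)\|_F^2\le5(r+\|\bX_0\|_F^2)
 =10\sum_i\min(1,\sigma_i^2)\le15I(\bD).
\]
By (\ref{eq:der}), (\ref{eq:A}) and Bessel's inequality,
\begin{equation}\label{eq:m}
 |\vec m(\vec y)|^2\le15\lambda_{J+1}I(\bD).
\end{equation}

For fixed $\vec y$, regard $I'$ as a function of the coordinates of the modes
$J<j\le d'$. Its mean is the left side of (\ref{eq:condmean}), and its mean
gradient is a subvector of $\vec m(\vec y)$. By (\ref{eq:hess}) and
(\ref{eq:block}), its Hessian has norm at most $\lambda_{J+1}\le\Psi_J'/J$ and
squared Frobenius norm at most $2\Psi_J'^2/J$. Take
$t=\kappa J/(105\Psi_J')$, so that $105\,t\lambda_{J+1}\le\kappa$.
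Lemma~\ref{lem:exp}(b), (\ref{eq:condmean}) and (\ref{eq:m}) give
\[
 \log\av{e^{-t(I'-\cC_1)}}_{\vec w}
 \le t\Psi_J'-t\kappa I(\bD)+105\,t^2\lambda_{J+1}I(\bD)
     +\frac{14t^2\Psi_J'^2}{J}
 \le t\Psi_J'+J .
\]
The last bound does not depend on $\vec y$. Markov's inequality now yields
$\Prob(I'\le\cC_1-\Psi_J'-2J/t)\le e^{-J}$. Since $2J/t=210\Psi_J'/\kappa$,
this proves (\ref{eq:cond}).

\subsection{Lower Bound}
Fix an integer $N\ge1$, and put $\epsilon_j=1/2$ for $j\le N$. For $j>N$, put
$\epsilon_j=\sqrt N\lambda_j/(2s_N)$ if $0<\sqrt N\lambda_{N+1}\le s_N$, and
$\epsilon_j=0$ otherwise. In the latter case
$\sqrt Ns_N\le N\lambda_{N+1}\le\sum_{j\le N}\lambda_j$. So in both cases
\[
 0\le\epsilon_j\le\tfrac12,\qquad\sum_j\epsilon_j^2\le\frac N2,\qquad
 \sum_j\epsilon_j\lambda_j\ge\frac{\Psi_N}4 .
\]

Let $\Prob_*$ be the law under which $z_j$ has variance $1-\epsilon_j$. Under
it, $I$ has mean at most $\cC_1-\kappa\Psi_N/4$ by (\ref{eq:slope}), and
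variance at most $s^2\le\Psi_N^2$ by Theorem~\ref{th:cum}. Cantelli's
inequality gives $\Prob_*(\mathcal E)\ge\kappa^2/65$ for the event
$\mathcal E=\{I<\cC_1-\kappa\Psi_N/8\}$.

The likelihood ratio of $\Prob_*$ with respect to $\Prob$ has second moment
$\prod_{j\le d}(1-\epsilon_j^2)^{-1}\le e^N$. By Cauchy--Schwarz,
\[
 \Prob(\mathcal E)\ge(\kappa^2/65)^2e^{-N}.
\]
Choose $N=\lceil J/3\rceil$. Then $e^{-N}\ge P_{out}^{1/3}/e$, so
$\Prob(\mathcal E)\ge P_{out}$ when $P_{out}\le(\kappa/11)^6$. Thus
$\cC_1-I_{out}\ge\kappa\Psi_N/8$. Finally,
$\Psi_J\le\sum_{j\le N}\lambda_j+2\sqrt J\,s_N\le4\Psi_N$, which completes the
proof of Theorem~\ref{th:gap}.

\end{document}
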